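# Fourier Circuits in Softmax Attention: Maximum-Margin Heads for Modular Arithmetic with Multiple Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin maximization explains why polynomial networks add modulo $p$ with Fourier features. The attention heads of Transformers develop similar features, but the explanation has not covered softmax. We characterize the maximum-margin heads of a softmax attention layer that adds $k$ inputs modulo an odd prime $p$, under two regularizers. For the analogue of the $L_{2,k+1}$ norm, we find the maximum margin in closed form for every $k$ and $p$. In the optimal limit, the scores, values and output weights of each head are cosines of one frequency, and the query token rotates the phase of the scores. For ordinary weight decay, we determine the margin up to a factor $O(\sqrt{1+k/p})$, and it decays like $(2p\sin\frac{\pi}{2p})^{-k}$. For each fixed $k\ge2$ and $p\to\infty$, we identify the optimal heads. Each head tests whether every input lies in a half circle of one common frequency, and writes an Euler spline whose phase is the sum of the input phases. For large $k$, the output weights are exponentially close to a sinusoid, uniformly in $p\geq 7$. All results allow arbitrary attention scores.

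## 1 INTRODUCTION

Transformers trained on modular addition [PBE+22] solve it with sines and cosines. Nanda et al. [NCL+23] found such features in the embeddings, the MLP and the attention scores. Morwani et al. [MEO+23] gave a reason for quadratic networks: Fourier features maximize the margin. Li, Liang, Shi, Song and Zhou [LLS+24] extended this to the activation $z^k$ and the task

$$y=(a_1+\dots+a_k)\bmod p .$$

They also trained an attention layer with many heads on this task, and saw two-dimensional cosine patterns in its key-query matrices. They left the theory of the Transformer open.

Softmax is neither a polynomial nor homogeneous, and its denominator couples all the inputs. A head can be nearly uniform, saturated, or anything in between, and a maximum-margin theorem must compare all of these. We make this comparison, with the following results.

- **Exact Margin of Softmax Attention:** For the analogue of the norm in [LLS+24], we give the maximum margin in closed form (Theorem 4.2).
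- **Cosine Attention Matrices:** Under that norm, near-optimal heads use a single frequency, and all frequencies get equal weight. If the query is the last input, the attention matrices are two-dimensional cosines up to an explicit phase ambiguity.
- **Ordinary Weight Decay:** Weight decay also selects one base frequency per head, with a different waveform. We identify it for every fixed $k$ as $p\to\infty$, and prove a version for large $k$ that is uniform in $p$ (Theorem 4.3).
- **The Cost of More Inputs:** The squared weight norm needed for unit margin grows by a factor between $3$ and $\pi$ per input, up to a polynomial factor, however many heads are used.

**Detailed comparison with [MEO+23, LLS+24].** From these papers we take the reduction to a single unit through a class-weighted margin, and the Fourier bound for a product of functions of separate inputs. For polynomial activations, a finite expansion connects the two steps. Softmax has no such expansion. We prove a sharp inequality that compares a head at any scale with its first relevant Taylor term (Lemma C.1). Under weight decay the heads saturate, and we instead use two extremal properties of half circles (Lemmas E.2 and E.3).

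## 2 RELATED WORK

**Max Margin Solutions.** Wei et al. [WLLM19] showed that weak regularization maximizes the margin of homogeneous networks, and we adapt their argument. For attention, Tarzanagh et al. [TLTO23] study a margin that separates selected tokens from the others. Ours is the classification margin of the whole layer.

**Mechanisms for Algebraic Tasks.** The dynamics of Fourier features are studied in [HWCY26, MKM+26], and generalization in [MLWS24]. Those learning results concern two-layer MLPs. Ông and Bökman [OB26] train an attention layer on modular addition and observe heads arranged in group orbits. We know of no earlier characterization of maximum-margin softmax heads for this task.

**Limits of One Attention Layer.** Parity requires linearly many heads in one layer [Hsu26, RST26]. Those bounds count heads, whereas ours measure weight norm. Attention sinks were described in [XTC+24] and proved necessary for trigger tasks in [Ran26].

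## 3 PROBLEM SETUP

### 3.1 Data and Network Setup

**Data.** Let $p$ be an odd prime and $k\ge2$. The dataset contains every $a\in\mathbb Z_p^k$, with label $y=\sum_j a_j$. Expectations are uniform, and $\|\cdot\|$ is the Euclidean norm. As in the network of [LLS+24], each pair of a position and a token has its own one-hot coordinate.

**Network.** We read one attention layer at one query position. A head $\theta$ assigns a score $s_j$ and a value $v_j$ to each visible position $j$, and has output weights $w\in\mathbb R^p$. A network $\Theta=(\theta_1,\dots,\theta_m)$ computes

$$f(a)[c]=\sum_{\ell=1}^m F_\ell(a)\,w_\ell(c),\qquad F(a)=\sum_j\alpha_j v_j,\qquad \alpha_j=\frac{e^{s_j}}{\sum_i e^{s_i}} .$$

We study two models. Each gives a head a cost $N(\theta)$, and we put $N(\Theta)=\sum_\ell N(\theta_\ell)$.

**Masked model.** The query $b$ attends to the $n\ge2$ inputs before it. It is either a fixed token "$=$", in which case $n=k$ and $b=0$, or the last input, in which case $n=k-1$ and $b=a_k$. In both cases $y=a_1+\dots+a_n+b$. Position $j$ has score $A_j(a_j,b)$ and value $v_j(a_j)$, so $A_j$ is a block of the key-query matrix. We set

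$$\|\theta\|^2=\max_b\sum_j\|A_j(\cdot,b)\|^2+\sum_j\|v_j\|^2+\|w\|^2,\qquad N(\theta)=\|\theta\|^{n+1}.$$

For the query "$=$", $N(\Theta)^{1/(k+1)}$ is exactly the $L_{2,k+1}$ norm.

**Weight-decay model.** The query "$=$" attends to the $k$ inputs and to itself. Input $j$ has score $s_j(a_j)$ and value $v_j(a_j)$. The query has score $s_0\in\mathbb R$ and value $v_0\in\mathbb R$. We set $N(\theta)=\|v\|^2+\|w\|^2$, where $v=(v_0,\dots,v_k)$. Training also penalizes the scores, but that penalty does not affect the limit (Lemma 3.3).

### 3.2 Margins of the Attention Layer

Call $f(a)[y]-f(a)[c]$, for $c\ne y$, a *gap*. The margin $h(\Theta)$ is the smallest gap. Let $M(\theta)$ be the average gap of a single head. This is the class-weighted margin of [MEO+23] with uniform weights, and $h(\Theta)\le\sum_\ell M(\theta_\ell)$.

**Definition 3.1.** In each model, the *maximum margin* is $\gamma^*=\sup h(\Theta)/N(\Theta)$, over networks with any number of heads. A sequence of networks is *asymptotically optimal* if $h/N\to\gamma^*$. The *efficiency* of a head is $M(\theta)/(\gamma^*N(\theta))$. Its *share* in a network is $N(\theta)/N(\Theta)$.

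**Lemma 3.2.** *In both models, $\gamma^*=\sup_\theta M(\theta)/N(\theta)$. Along an asymptotically optimal sequence:*

1. *For every $\eta>0$, the total share of the heads with efficiency below $1-\eta$ tends to $0$.*
2. *For each $\zeta\ne0$, the fraction of the Fourier energy of $w_\ell$ at frequency $\zeta$, averaged over heads by share, tends to $1/(p-1)$.*

### 3.3 Connection between Training and the Maximum Margin Solutions

Let $L(\Theta)$ be the average cross-entropy loss.

**Lemma 3.3.** *The following are asymptotically optimal.*

1. *In the masked model, as $m\to\infty$: the maximizers of $h$ subject to $N\le1$, and the global minimizers of $L+\lambda N$ for any fixed $0<\lambda<\gamma^*(p-1)/p$.*
2. *In the weight-decay model, for fixed $m\ge p^k(p-1)$ and as $\lambda\to0$: any global minimizers of*
$$L(\Theta)+\lambda\sum_\ell\big(\Omega(s^{(\ell)})+\|v^{(\ell)}\|^2+\|w_\ell\|^2\big),$$
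*where $\Omega$ is any finite nonnegative penalty on the scores of a head.*

Weight decay on a merged key-query matrix gives $\Omega(s)=\|s\|^2$. On separate key and query matrices it gives $\Omega(s)=2\|s\|$. By the two lemmas, it suffices to describe the heads of efficiency close to one.

## 4 MAIN RESULT

**Definition 4.1.** Let $\beta=\sqrt{2/(p(n+1))}$. A *Fourier head* of frequency $\zeta\in\{1,\dots,\frac{p-1}2\}$ is a head of the masked model with

$$\begin{aligned}
A_j(a,b)&=-\sigma_j\cos\big(2\pi\zeta a/p+\vartheta_j+\delta(b)\big),\\
v_j(a)&=\nu_j\cos(2\pi\zeta a/p+\vartheta_j),\\
w(c)&=\beta\cos(2\pi\zeta c/p+\omega),
\end{aligned}$$

whose phases satisfy, for every query $b$,

$$\vartheta_1+\dots+\vartheta_n+(n-1)\delta(b)\equiv\omega+2\pi\zeta b/p\pmod{2\pi}.\tag{1}$$

For $n\ge3$ the amplitudes are $\nu_j=\beta/\sqrt n$ and $\sigma_j=\beta\sqrt{(n-1)/n}$. For $n=2$ they are any $\sigma_1,\sigma_2\ge0$ with $\sigma_1^2+\sigma_2^2=\beta^2$, and $\nu_j=\sigma_{3-j}$. Every Fourier head has norm one.

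**Theorem 4.2 (Masked model).** *For every $n\ge2$ and every odd prime $p$:*

1. *The maximum margin is*
$$\gamma^*=\frac{n!\,(n-1)^{(n-1)/2}}{(p-1)\,(2p)^{(n-1)/2}\;n^{3n/2}\,(n+1)^{(n+1)/2}}.\tag{2}$$
*It is not attained, but it is approached by networks with $(n+1)2^{n-1}(p-1)$ heads.*
2. *The efficiency of a sequence of heads tends to one if and only if $\|\theta\|\to0$ and the distance from $\theta/\|\theta\|$ to the set of Fourier heads tends to zero.*
3. *Along an asymptotically optimal sequence, the heads of each frequency have total share tending to $2/(p-1)$.*

For weight decay, define

$$\rho=\frac1{2p\sin(\pi/2p)}\in\Big(\frac1\pi,\frac13\Big],\qquad \Lambda_k=2\sum_{j=1,3,5,\dots}(\pi j)^{-2k},$$

$$\mathcal E_k(x)=\sum_{j=1,3,5,\dots}(-1)^{k(j-1)/2}\,\frac{\cos jx}{j^k}.$$

The Euler spline $\mathcal E_k$ is proportional to the convolution of $k$ square waves. For $k=2$ it is a triangle wave. A *half circle* is a set

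$$S(\zeta,\vartheta)=\{a\in\mathbb Z_p:\cos(2\pi\zeta a/p+\vartheta)>0\},\qquad\zeta\ne0 .$$

**Theorem 4.3 (Weight-decay model).**

1. *For every $k\ge2$ and every odd prime $p$,*
$$\frac{\rho^k}{\sqrt{2p}}\le\gamma^*\le\frac{4\sqrt{p+k}}{p}\,\rho^k .$$

2. *Fix $k\ge2$ and let $p\to\infty$. Then $\gamma^*=(\frac12+o(1))\sqrt{\Lambda_k/p}$. For any heads, one for each $p$, whose efficiency tends to one, there are half circles $S_j=S(\zeta,\vartheta_j)$ with a common $\zeta$ such that:*
   - *$v_0^2/\|v\|^2\to1$ and $\mathbb E\,\big|F(a)/v_0-\prod_j\mathbf 1_{S_j}(a_j)\big|\to0$;*
   - *each set $\{a:s_j(a)<s_0\}$ differs from $S_j$ in $o(p)$ tokens;*
   - *$w/\|w\|-\operatorname{sign}(v_0)\,W/\|W\|\to0$, where $W(c)=\mathcal E_k(2\pi\zeta c/p+\vartheta_1+\dots+\vartheta_k)$.*

3. *There are absolute constants $c,C,k_0>0$ with the following property. Let $k\ge k_0$, $p\ge7$ and $\eta\le\frac12$. For every head of efficiency at least $1-\eta$, there are $\zeta$, phases $\vartheta_j$ and a threshold $t$ such that:*
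   - *$w/\|w\|$ is within $\sqrt{2\eta}+e^{-ck}$ of a sinusoid of frequency $\zeta$;*
   - *the conditions $s_j(a)<t$ and $a\in S(\zeta,\vartheta_j)$ agree on all but a fraction $1/p+C\sqrt{(\log k)/k}$ of the pairs $(j,a)$.*

### 4.1 Technique Overview

The Gumbel representation writes an attention weight as an integral, over one threshold $\tau$, of a product of functions of separate inputs. For fixed $\tau$, the Fourier transform turns the correlation with the label into a product of Fourier coefficients.

*Proof sketch of Theorem 4.2.* We bound the sum over frequencies for fixed $\tau$, and then apply the Hölder and Minkowski inequalities in $L^n(d\tau)$. The resulting constant is $(n-1)!/n^n$. Up to sign, this is also the first Taylor coefficient of softmax that involves all the inputs. So the bound holds at every scale and is sharp at small scale. Its equality cases are the Fourier heads. The full proof is in Appendices C, D and F.

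*Proof sketch of Theorem 4.3.* The value $v_0$ acts on every input, while $v_j(a)$ acts on a fraction $1/p$ of them. For large $p$ the first dominates. The problem then becomes that of maximizing a Fourier moment of a $[0,1]$-valued function, and half circles are its only near-maximizers. For large $k$, almost every position must have a nearly maximal Fourier coefficient at some threshold. The functions at different thresholds are ordered pointwise, which prevents a second frequency from competing. The full proof is in Appendices E and F.

## 5 DISCUSSION

### 5.1 Two-Dimensional Cosines

Let the query be the last input, so that $n=k-1$. Suppose $p\nmid k-2$, and put $\zeta'=\zeta/(k-2)$ in $\mathbb Z_p$. Solving (1) gives

$$A_j(a,b)\propto\cos\Big(\frac{2\pi(\zeta a+\zeta'b)}p+\mathrm{const}_j+\frac{2\pi r(b)}{k-2}\Big),\qquad r(b)\in\mathbb Z .$$

For $k=3$ this is a plane wave in $a+b$. For $k=4$ it is a plane wave with frequencies $\zeta$ and $\zeta/2$, up to the sign of each column. This is consistent with the report in [LLS+24] of cosine patterns with distinct frequencies. The limiting margin does not determine the integers $r(b)$.

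### 5.2 High Order Correlation

Li et al. observed that ordinary attention learns sums of five inputs, and suggested that it may be stronger than expected. Theorem 4.3 quantifies this. One layer without an MLP can add any number of inputs, but unit margin requires squared norm at least $3^kp/(4\sqrt{p+k})$.

### 5.3 Attention Sinks

In Theorem 4.3(2), the input tokens carry almost no value weight. The head computes by controlling how much attention stays on "$=$". The roles are the reverse of the usual sink: the inputs absorb attention, and the fixed token supplies the value.

## 6 CONCLUSION

Margin maximization produces Fourier circuits inside softmax attention. Under both regularizers an optimal head uses one base frequency. The regularizer determines whether the scores are small cosines or threshold a cosine.

## 7 LIMITATIONS

We study global optima on the full dataset, and prove nothing about gradient descent. The layer has many heads and position-specific weights, and it has no MLP or normalization. With the last input as query, Theorem 4.2 uses the largest column norm of the key-query matrix, and we make no claim for the Frobenius norm. The structural parts of Theorem 4.3 need $p$ or $k$ to be large. They apply to trained networks with the limit $\lambda\to0$ taken first.

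# Appendix

**Roadmap.** Section A gives notation and two standard tools. Section B reduces networks to heads. Sections C and D solve the single-head problem of the masked model and build a network from its solutions. Section E contains the lemmas for weight decay. Section F proves the main theorems and Lemma 3.3.

## A More Notations and Tools

Let $\chi_\zeta(a)=e^{2\pi\mathbf i\zeta a/p}$. For $g:\mathbb Z_p\to\mathbb R$, put

$$\hat g(\zeta)=\mathbb E_a[g(a)\chi_\zeta(a)],\qquad g^\circ=g-\mathbb Eg,\qquad \operatorname{sd}(g)^2=\sum_{\zeta\ne0}|\hat g(\zeta)|^2=\frac{\|g^\circ\|^2}p .$$

For a head, let $u(c)=\mathbb E[F(a)\mid y=c]$. Then $\hat u(\zeta)=\mathbb E[F(a)\chi_\zeta(y)]$, and

$$M(\theta)=\frac p{p-1}\,\mathbb E[F(a)w^\circ(y)]=\frac{\langle u^\circ,w\rangle}{p-1}.\tag{3}$$

The first tool is the Fourier bound of [MEO+23, LLS+24].

**Lemma A.1.** *For $n\ge2$, $b\in\mathbb Z_p$ and real functions $g_1,\dots,g_n,w$,*

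$$\Big|\mathbb E\Big[w^\circ\Big(b+\sum_ia_i\Big)\prod_ig_i(a_i)\Big]\Big|\le2^{-(n-1)/2}\operatorname{sd}(w)\prod_i\operatorname{sd}(g_i).$$

*If the two sides are equal and nonzero, then $w^\circ,g_1^\circ,\dots,g_n^\circ$ are sinusoids of one common frequency.*

*Proof.* The expectation equals

$$\sum_{\zeta\ne0}\overline{\hat w(\zeta)}\,\chi_\zeta(b)\prod_i\hat g_i(\zeta).\tag{4}$$

For real $g$ and $\zeta\neq0$, we have $|\hat g(\zeta)|=|\hat g(-\zeta)|\le\operatorname{sd}(g)/\sqrt2$. Apply this to $n-1$ of the $n+1$ transforms, and Cauchy–Schwarz to the other two. Any of the transforms can be put in the first group, so equality forces each to be supported on one pair $\pm\zeta$ of nonzero frequencies. The pairs coincide because (4) is nonzero. ∎

The second tool is the Gumbel representation of softmax [McF74]. Let $\psi(x)=\exp(-e^x)$ and $\phi=-\psi'$. Substituting $t=e^\tau$ gives

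$$\alpha_j=\int_{\mathbb R}\phi(s_j+\tau)\prod_{i\ne j}\psi(s_i+\tau)\,d\tau,\qquad\int\phi=1,\qquad\kappa:=\int\phi^n=\frac{(n-1)!}{n^n}.\tag{5}$$

## B From Networks to Single Heads

*Proof of Lemma 3.2.* The bound $h\le\sum_\ell M(\theta_\ell)$ gives $\gamma^*\le\sup M/N$. For the converse, consider the $p^k(p-1)$ maps

$$(a,c)\mapsto\Big(\xi a+t,\ \xi c+\sum_jt_j\Big),\qquad\xi\in\mathbb Z_p^\times,\ t\in\mathbb Z_p^k .$$

They form a group that is transitive on the pairs $(a,c)$ with $c\ne y$. Composing a head with such a map permutes its parameters and preserves its cost. In the network of all these images, which we call the *orbit network*, every gap equals $p^k(p-1)M(\theta)$. So it has $h/N=M(\theta)/N(\theta)$. Sections C and F show that the supremum is finite and positive.

Efficiencies are therefore at most one, and their average by share is at least $h/(\gamma^*N)$. Part 1 follows from Markov's inequality.

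For part 2, let $G(d)=\mathbb E\,f(a)[y+d]$. For $d\ne0$, the numbers $G(0)-G(d)$ are at least $h$ and have average at most $\gamma^*N$. Hence each is $(\gamma^*+o(1))N$. For $\zeta\ne0$ this gives

$$\sum_\ell\overline{\hat u_\ell(\zeta)}\,\hat w_\ell(\zeta)=\hat G(\zeta)=(\gamma^*+o(1))N/p.\tag{6}$$

For heads with $w_\ell\neq0$, put

$$e_\ell=\frac{w_\ell}{\|w_\ell\|},\qquad z_\ell=\frac{\|w_\ell\|\,u_\ell^\circ}{(p-1)\gamma^*N(\theta_\ell)} .$$

By (3), the efficiency is $\langle z_\ell,e_\ell\rangle$. Rotating $w_\ell$ does not change the cost, so $\|z_\ell\|\le1$. Thus the average of $\|z_\ell-e_\ell\|^2$ by share tends to zero. Substituting in (6), the average of $p|\hat e_\ell(\zeta)|^2$ by share tends to $1/(p-1)$. ∎

## C Class-weighted Max-margin Solution of a Single Head

This section and the next concern the masked model. Let $\gamma_0$ denote the right side of (2).

### C.1 A Bound at Every Scale

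**Lemma C.1.** *Every head $\theta\ne0$ satisfies $M(\theta)<\gamma_0\|\theta\|^{n+1}$.*

*Proof.* Write $\|\cdot\|_n$ for the norm of $L^n(d\tau)$. For $x<x'$ we have $\psi(x+\tau)-\psi(x'+\tau)=\int_x^{x'}\phi(t+\tau)\,dt$. By Minkowski's inequality,

$$\|\psi(x+\tau)-\psi(x'+\tau)\|_n<|x-x'|\,\kappa^{1/n}.$$

The inequality is strict because distinct translates of $\phi$ are not proportional.

Now use $\operatorname{sd}(g)^2=\frac12\mathbb E_{a,a'}(g(a)-g(a'))^2$ and the triangle inequality in $L^{n/2}$. For $s\in\mathbb R^p$,

$$\big\|\operatorname{sd}(\psi(s+\tau))\big\|_n^2\le\tfrac12\mathbb E_{a,a'}\big\|\psi(s(a)+\tau)-\psi(s(a')+\tau)\big\|_n^2\le\kappa^{2/n}\frac{\|s\|^2}p,\tag{7}$$

with strict inequality if $s\ne0$. In the same way, $\operatorname{sd}(g)^2\le\mathbb Eg^2$ gives

$$\big\|\operatorname{sd}(v\,\phi(s+\tau))\big\|_n^2\le\mathbb E_a\big[v(a)^2\,\|\phi(s(a)+\tau)\|_n^2\big]=\kappa^{2/n}\frac{\|v\|^2}p.\tag{8}$$

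Fix the query $b$, and let $s_i=A_i(\cdot,b)$. Insert (5) into $\mathbb E[\alpha_jv_j(a_j)w^\circ(y)\mid b]$ and apply Lemma A.1 for each $\tau$. Then apply Hölder's inequality to the $n$ factors that depend on $\tau$. By (7) and (8),

$$\mathbb E[\alpha_jv_j(a_j)w^\circ(y)\mid b]\le\kappa\,2^{-(n-1)/2}p^{-(n+1)/2}\,\|w\|\|v_j\|\prod_{i\ne j}\|s_i\|.\tag{9}$$

This is strict whenever the right side is nonzero.

Let $V^2=\sum_j\|v_j\|^2$ and $S^2=\sum_i\|s_i\|^2$. Cauchy–Schwarz and Maclaurin's inequality give

$$\sum_j\|v_j\|\prod_{i\ne j}\|s_i\|\le V\Big(\sum_j\prod_{i\ne j}\|s_i\|^2\Big)^{1/2}\le n^{-(n-2)/2}\,VS^{n-1}.\tag{10}$$

Since $\|w\|^2+V^2+S^2\le\|\theta\|^2$, the AM–GM inequality gives

$$\|w\|\,VS^{n-1}\le\frac{(n-1)^{(n-1)/2}}{(n+1)^{(n+1)/2}}\,\|\theta\|^{n+1}.\tag{11}$$

Sum (9) over $j$, average over $b$, and use (3). This yields $M\le\gamma_0\|\theta\|^{n+1}$. Either some instance of (9) is strict, or all its right sides vanish and $M\le0$. In both cases the inequality is strict. ∎

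### C.2 Get Solution Set

Define

$$P(\theta)=\frac{p\,\kappa}{p-1}\sum_j\mathbb E\Big[w^\circ(y)\,v_j(a_j)\prod_{i\ne j}\big(-A_i(a_i,b)\big)\Big].$$

**Lemma C.2.** *Uniformly over heads with $\|\theta\|=1$, as $r\to0$,*

$$M(r\theta)=r^{n+1}P(\theta)+O(r^{n+2}).$$

*For these heads $P(\theta)\le\gamma_0$, with equality exactly at the Fourier heads.*

*Proof.* Expand $\alpha_jv_j$ in the scores up to degree $n-1$. If a monomial omits a position $i$, averaging over $a_i$ removes its correlation with $w^\circ(y)$. The only remaining monomial is $v_j\prod_{i\ne j}s_i$, and by (5) its coefficient is $(-1)^{n-1}\kappa$. This proves the expansion.

By Lemma A.1, for each $j$ and $b$, the quantity $\kappa\,\mathbb E[w^\circ v_j\prod_{i\ne j}(-s_i)\mid b]$ is at most the right side of (9). So (10) and (11) give $P\le\gamma_0$. Equality holds exactly when all three bounds are tight for every $b$.

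Equality in (11) means $\|w\|^2=V^2=1/(n+1)$ and $S^2=(n-1)/(n+1)$. For $n\ge3$, equality in (10) means that the $\|s_i\|$ are all equal and the $\|v_j\|$ are all equal. For $n=2$ it means $\|v_j\|=\|s_{3-j}\|$. These are the norms in Definition 4.1.

In each nonzero term, tightness forces $w$, $v_j$ and the $s_i$ with $i\ne j$ to have mean zero and to be sinusoids of one frequency. All terms contain $w$, so this frequency $\zeta$ does not depend on $j$ or $b$.

Let $\omega$, $\vartheta_j$ and $\vartheta_i'(b)$ be the phases of $w$, $v_j$ and $-s_i$. By (4), the term is maximal exactly when

$$\vartheta_j+\sum_{i\ne j}\vartheta_i'(b)\equiv\omega+2\pi\zeta b/p\pmod{2\pi}.$$

If $n=2$ and one term vanishes, its phases are free, and we choose them to satisfy this equation too. Subtracting the equations for two values of $j$ shows that $\delta(b)=\vartheta_j'(b)-\vartheta_j$ is independent of $j$ modulo $2\pi$. The equations then reduce to (1). ∎

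## D Construct Max Margin Solution

The sum over signs below plays the role of the sum-to-product identity in [LLS+24]. A count of the same form appears for MLPs in [MKM+26].

**Lemma D.1.** *Let $m_0=(n+1)2^{n-1}(p-1)$. There are $m_0$ Fourier heads which, scaled by $r\to0$, form a network with $h/N=\gamma_0-O(r)$.*

*Proof.* Index the heads by

$$\zeta\in\{1,\dots,\tfrac{p-1}2\},\qquad t\in\Big\{\frac{\pi l}{n+1}:0\le l\le n\Big\},\qquad\epsilon\in\{\pm1\}^n .$$

Start from the Fourier head with equal amplitudes across positions and

$$\vartheta_j=t,\qquad\omega=nt,\qquad\delta(b)=\frac{2\pi\zeta b}{p(n-1)}\quad(0\le b<p).$$

Multiply $(A_j,v_j)$ by $\epsilon_j$, and multiply $w$ by $\prod_j\epsilon_j$. The result is again a Fourier head.

Summing the outputs over $\epsilon$ removes every Taylor monomial that is not odd in each position. Write $x_j=2\pi\zeta a_j/p$ and $x=2\pi\zeta c/p$. Up to $O(r^{n+2})$, what remains is a fixed positive multiple of

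$$r^{n+1}\cos(x+nt)\sum_j\cos(x_j+t)\prod_{i\ne j}\cos(x_i+t+\delta(b)).$$

Expand each product with the identity

$$\prod_{i=0}^n\cos z_i=2^{-n}\sum_{\iota\in\{\pm1\}^n}\cos\Big(z_0-\sum_{i\ge1}\iota_iz_i\Big).$$

If $\iota$ has $d$ negative entries, the coefficient of $t$ is $2d$, where $0\le d\le n$. The sum over $t$ therefore keeps only $d=0$. That term is $\cos(2\pi\zeta(c-y)/p)$, and its sum over $\zeta$ is $(p\mathbf 1[c=y]-1)/2$.

So all gaps agree up to $O(r^{n+2})$. By Lemma C.2, their average is $m_0\gamma_0r^{n+1}+O(r^{n+2})$. The cost is $m_0r^{n+1}$. ∎

## E Single Heads under Weight Decay

### E.1 Transfer to Discrete Fourier Space

Let $K$ be the value of $\operatorname{sd}(u)$ after $v$ is scaled to norm one, and let $K^*$ be its supremum over heads. By (3) and $2\|v\|\|w\|\le N(\theta)$,

$$\gamma^*=\frac{\sqrt p\,K^*}{2(p-1)}.\tag{12}$$

A positive efficiency is at most $K/K^*$ times the cosine of the angle between $u^\circ$ and $w$. So efficiency at least $1-\eta>0$ implies

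$$K\ge(1-\eta)K^*,\qquad\Big\|\frac w{\|w\|}-\frac{u^\circ}{\|u^\circ\|}\Big\|\le\sqrt{2\eta}.\tag{13}$$

From now on $\|v\|=1$. Put $g_{i,\tau}(a)=\psi(s_i(a)+\tau)$ for $1\le i\le k$. These functions take values in $[0,1]$ and decrease in $\tau$. Let $d\mu=\phi(s_0+\tau)\,d\tau$, a probability measure. By (5),

$$\hat u(\zeta)=v_0\int\prod_{i}\hat g_{i,\tau}(\zeta)\,d\mu+R(\zeta),\tag{14}$$

where

$$R(\zeta)=\sum_{j=1}^k\mathbb E_a\Big[v_j(a)\chi_\zeta(a)\int\phi(s_j(a)+\tau)\,\psi(s_0+\tau)\prod_{i\ne j}\hat g_{i,\tau}(\zeta)\,d\tau\Big].$$

**Lemma E.1.** *For $Z\subseteq\mathbb Z_p\setminus\{0\}$, let $Q_Z$ be the supremum of $\prod_{i\in I}|\hat g_{i,\tau}(\zeta)|$ over $\tau\in\mathbb R$, $\zeta\in Z$ and sets $I$ of $k-2$ positions. Then*

$$\|\hat u\|_{\ell^2(Z)}\le\tfrac12\sqrt{1+k/p}\;Q_Z,\qquad\|R\|_{\ell^2(Z)}\le\sqrt{k/p}.$$

*Proof.* Each $\hat g_{i,\tau}$ has $\ell^2(Z)$ norm at most $\operatorname{sd}(g_{i,\tau})\le\frac12$. So a product of $k-1$ or $k$ of them has norm at most $Q_Z/2$. Apply the triangle inequality to (14), with $\int\phi=1$. Finally, Cauchy–Schwarz gives $|v_0|+\sum_j\mathbb E|v_j|\le\sqrt{1+k/p}$ and $\sum_j\mathbb E|v_j|\le\sqrt{k/p}$. ∎

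### E.2 Ordered Functions Share Their Frequency

We recall a classical bound. Among sets of $r$ tokens, the sum of $\cos(2\pi\zeta a/p+\vartheta)$ is largest on an arc of the points $\chi_\zeta(a)$. So at $\zeta\ne0$, the indicator of any such set has a coefficient of modulus at most $\sin(\pi r/p)/(p\sin(\pi/p))$. Write a function $g:\mathbb Z_p\to[0,1]$ as the average of the indicators of its level sets. Concavity of the sine then gives

$$|\hat g(\zeta)|\le\rho\qquad\text{and}\qquad|\hat g(\zeta)|\le\rho\,\frac{\sin(\pi\,\mathbb Eg)}{\cos(\pi/2p)}.\tag{15}$$

Half circles are arcs of $(p\pm1)/2$ tokens, and they attain $\rho$.

**Lemma E.2.** *Let $p\ge7$ and $0\le g'\le g\le1$. If $\zeta,\zeta'\ne0$ and both $|\hat g(\zeta)|$ and $|\hat g'(\zeta')|$ are at least $0.996\rho$, then $\zeta'=\pm\zeta$.*

*Proof.* By (15), both $\sin(\pi\mathbb Eg)$ and $\sin(\pi\mathbb Eg')$ are at least $0.996\cos(\pi/14)>0.971$. So both means are within $0.077$ of $\frac12$, and

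$$|\hat g(\zeta)-\hat g'(\zeta)|\le\mathbb E(g-g')\le0.154 .$$

Suppose $\zeta'\ne\pm\zeta$. Then $|\hat g'(\zeta)|^2+|\hat g'(\zeta')|^2\le\operatorname{sd}(g')^2/2\le\frac18$. Since $0.996\rho>0.317$, this gives $|\hat g'(\zeta)|<0.157$. Hence $|\hat g(\zeta)|<0.311$, a contradiction. ∎

### E.3 Half Circles Maximize the Fourier Moments

Intervals are known to maximize even Fourier moments among sets of a given size [Lev01]. We also need the best size and a stability statement, so we give a direct proof.

**Lemma E.3.** *Fix $k\ge2$, and let $g:\mathbb Z_p\to[0,1]$ be a sequence of functions with $p\to\infty$. Then*

$$\sum_{\zeta\ne0}|\hat g(\zeta)|^{2k}\le\Lambda_k+o(1).$$

*For indicators of half circles, the sum tends to $\Lambda_k$. Conversely, if it tends to $\Lambda_k$, there are half circles $S$ with $\mathbb E|g-\mathbf 1_S|\to0$.*

*Proof.* Put $q=2g-1$ and $X_j=|\hat q(j)|^2$ for $0<|j|<p/2$. Then $\sum_jX_j\le1$. After a dilation of $\mathbb Z_p$, assume that $X_1$ is the largest. Choose $\vartheta$ so that $x=2\pi a/p+\vartheta$ satisfies $\mathbb E[q\cos x]=\sqrt{X_1}$.

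Let $q_0=2\cdot\mathbf 1_{S(1,\vartheta)}-1$ and $Y_j=|\hat q_0(j)|^2$. A geometric sum gives $|\hat q_0(j)|\le1/|j|$. For fixed $j$, Riemann sums give, uniformly in $\vartheta$,

$$\hat q_0(j)=\mathbf 1[j\text{ odd}]\,\frac{2(-1)^{(j-1)/2}}{\pi j}\,e^{-\mathbf ij\vartheta}+o(1).\tag{16}$$

Thus $\sum_jY_j^k\to4^k\Lambda_k$, which is the claim about half circles. We now compare $\sum_jX_j^k$ with this limit.

**Case 1: $X_1\le0.39$.** The $X_j$ with $j>0$ are at most $0.39$ and sum to at most $0.5$. So their squares sum to at most $0.39^2+0.11^2=0.1642<16/\pi^4$. Hence $\sum_jX_j^k\le2(4/\pi^2)^k$, which is a fixed amount below $4^k\Lambda_k$.

**Case 2: $X_1>0.39$.** Put $e=q-q_0$, $\varepsilon=\mathbb E|e|$ and $D=\mathbb E|e\cos x|$. Since $e\cos x\le0$ pointwise,

$$D=\sqrt{Y_1}-\sqrt{X_1}+o(1)\le0.0122+o(1).$$

We have $|e|\le2$. For given $\varepsilon$, the value of $D$ is smallest when $|e|=2$ on the fraction $\varepsilon/2$ of tokens with the smallest $|\cos x|$. Therefore

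$$D\ge\frac4\pi\Big(1-\cos\frac{\pi\varepsilon}4\Big)-o(1).$$

The two displays give $\pi\varepsilon/4\le0.14$ for large $p$. On this range $1-\cos z\ge0.499z^2$, so

$$\varepsilon^2\le2.6D+o(1).\tag{17}$$

For odd $j$ we have $|\cos jx|\le|j||\cos x|$. Together with (16), this gives

$$\operatorname{Re}\big(\overline{\hat q_0(j)}\,\hat e(j)\big)\le\frac2\pi D+o(1)$$

for every fixed $j\neq0$. The bound $|\hat q_0(j)|\le1/|j|$ makes the error uniform in $j$. Since $|\hat e(j)|\le\varepsilon$, we get, uniformly in $j$,

$$X_j-Y_j\le\frac4\pi D+\varepsilon^2+o(1)\le3.9D+o(1).$$

Put $B=\frac k2X_1^{k-2}$, the derivative of the convex function $z\mapsto z^{k/2}$ at $X_1^2$. For $|j|\ge2$, both $X_j$ and $Y_j$ are at most $X_1$, so $X_j^k-Y_j^k\le B\,(X_j^2-Y_j^2)_+$. For large $p$, Parseval's identity gives $\sum_{|j|\ge2}X_j\le0.22$ and $\sum_{|j|\ge2}Y_j\le0.19$. Hence

$$\sum_{|j|\ge2}(X_j^k-Y_j^k)\le0.41\cdot3.9\,BD+o(1)\le1.6BD+o(1).$$

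For $j=\pm1$ we use convexity, with $Y_1\to4/\pi^2$ and $X_1>0.39$:

$$2(Y_1^k-X_1^k)\ge2B\,(Y_1+X_1)\big(\sqrt{Y_1}+\sqrt{X_1}\big)\big(D+o(1)\big)\ge2BD-o(1).$$

So $\sum_jX_j^k\le4^k\Lambda_k-0.4BD+o(1)$, where $B\ge0.39^{k-2}$. This proves the upper bound. If the bound is attained in the limit, then $D\to0$, and $\varepsilon\to0$ by (17). ∎

## F Proof of Main Result

### F.1 Proof of Theorem 4.2

Lemmas C.1 and D.1 give $\gamma^*=\gamma_0$ and the rest of part 1.

For part 2, suppose the efficiency tends to one. We have $|M(\theta)|=O(\|\theta\|^2)$ and $n+1\ge3$, so the heads are bounded. A nonzero limit point would contradict the strict inequality in Lemma C.1. Hence $\|\theta\|\to0$. By Lemma C.2, every limit point of $\theta/\|\theta\|$ maximizes $P$, and so is a Fourier head. The converse follows directly from Lemma C.2.

The output weights of a Fourier head have half their energy at each of $\pm\zeta$. Part 3 now follows from part 2 and Lemma 3.2. ∎

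### F.2 Proof of Theorem 4.3

**Part 1.** Take half circles $S_j$ of one frequency. Let $s_0=0$, $v_0=1$ and $v_j=0$ for $j\ge1$. Let $s_j\to-\infty$ on $S_j$ and $s_j\to+\infty$ elsewhere. Then $F\to\prod_j\mathbf 1_{S_j}(a_j)$, so

$$(K^*)^2\ge\sum_{\zeta\ne0}\prod_j|\hat{\mathbf 1}_{S_j}(\zeta)|^2\ge2\rho^{2k}.\tag{18}$$

In the other direction, Lemma E.1 and (15) give

$$K^*\le\tfrac12\sqrt{1+k/p}\,\rho^{k-2}\le5\sqrt{1+k/p}\,\rho^k .$$

Substitute both bounds in (12).

**Part 2.** Let $\Pi_\tau=(\prod_i\hat g_{i,\tau}(\zeta))_{\zeta\ne0}$ and $\bar\Pi=\int\Pi_\tau\,d\mu$. By (14) and Lemma E.1, $\hat u=v_0\bar\Pi+o(1)$ in $\ell^2(\mathbb Z_p\setminus\{0\})$. By AM–GM and Lemma E.3, uniformly in $\tau$,

$$\|\Pi_\tau\|^2\le\frac1k\sum_i\sum_{\zeta\ne0}|\hat g_{i,\tau}(\zeta)|^{2k}\le\Lambda_k+o(1).\tag{19}$$

The first inequality of (18), with all $S_j$ equal, gives the matching lower bound. So $K^*\to\sqrt{\Lambda_k}$, and (12) gives the formula for $\gamma^*$.

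Now let the efficiency tend to one. By (13), $|v_0|\to1$ and $\|\bar\Pi\|^2\to\Lambda_k$. Then (19) gives

$$\int\|\Pi_\tau-\bar\Pi\|^2d\mu=\int\|\Pi_\tau\|^2d\mu-\|\bar\Pi\|^2\to0 .$$

So there is a set $T$ with $\mu(T)\to1$ on which $\Pi_\tau-\bar\Pi\to0$ uniformly. For $\tau\in T$, both inequalities in (19) are asymptotically tight. By Lemma E.3, each $g_{i,\tau}$ is then within $o(1)$ in mean of the indicator of a half circle.

The interval $|s_0+\tau|\le1$ has $\mu$-measure $\psi(-1)-\psi(1)>0.6$. So for large $p$ it contains some $\tau^*\in T$. Let $S_i=S(\zeta_i,\vartheta_i)$ be the half circles at $\tau^*$.

The AM–GM step in (19) holds frequency by frequency, so it is asymptotically tight at $\zeta=\zeta_1$. This forces $|\hat g_{i,\tau^*}(\zeta)|\to1/\pi$ for every $i$. The same limit holds at $\zeta_i$. Since $2/\pi^2>\frac18$, Parseval's identity gives $\zeta_i=\pm\zeta$. Changing the sign of $\vartheta_i$ if needed, we take $\zeta_i=\zeta$. We now check the three claims.

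*The function.* For $\tau\in T$, the functions $g_{i,\tau}$ and $g_{i,\tau^*}$ are ordered pointwise, and both have mean $\frac12+o(1)$. So they are $o(1)$-close in mean. Hence $\alpha_0=\int\prod_ig_{i,\tau}(a_i)\,d\mu$ is $o(1)$-close in mean to $\prod_i\mathbf 1_{S_i}(a_i)$. Also $\mathbb E|F-v_0\alpha_0|\le\sqrt{k/p}$.

*The scores.* If $s_i(a)\ge s_0$, then $g_{i,\tau^*}(a)\le\psi(-1)<0.7$. Otherwise $g_{i,\tau^*}(a)\ge\psi(1)>0.06$. So every token on which the two sets disagree has $|g_{i,\tau^*}-\mathbf 1_{S_i}|>0.06$. There are $o(p)$ such tokens.

*The output.* The functions are bounded, so closeness in mean implies closeness of their Fourier transforms in $\ell^2$. Thus $\hat u=v_0\prod_i\hat{\mathbf 1}_{S_i}+o(1)$ on the nonzero frequencies. By (16) and the tail bound $1/|j|$, the product equals $2\pi^{-k}\hat W+o(1)$ in $\ell^2$. Also $\mathbb EW\to0$. The claim follows from (13).

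**Part 3.** By (13) and (18), $K\ge\rho^k/\sqrt2$. Apply Lemma E.1 to all nonzero frequencies, with $1+k/p\le k$ and $\rho>1/\pi$. This gives $\zeta$, $\tau$ and a set $I$ of $k-2$ positions such that

$$\prod_{i\in I}\frac{|\hat g_{i,\tau}(\zeta)|}\rho\ge\frac1{10\sqrt k}.$$

Since $1-z\le-\log z$,

$$\sum_{i=1}^k\Big(1-\frac{|\hat g_{i,\tau}(\zeta)|}\rho\Big)\le J:=2+\log(10\sqrt k).\tag{20}$$

So all but at most $250J$ positions have $|\hat g_{i,\tau}(\zeta)|\ge0.996\rho$.

Let $Z=\mathbb Z_p\setminus\{0,\pm\zeta\}$. At each of these positions, Lemma E.2 gives $|\hat g_{i,\tau'}(\zeta')|<0.996\rho$ for all $\tau'$ and all $\zeta'\in Z$. By Lemma E.1, for $k\ge k_0$,

$$\|\hat u\|_{\ell^2(Z)}\le\tfrac12\sqrt k\,\rho^{k-2}\,0.996^{\,k-2-250J}\le e^{-ck}K .$$

Together with (13), this proves the claim about $w$.

For the scores, choose $\vartheta_i$ so that $x_i(a)=\cos(2\pi\zeta a/p+\vartheta_i)$ satisfies $\mathbb E[g_{i,\tau}x_i]=|\hat g_{i,\tau}(\zeta)|$. By (15),

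$$\mathbb E\big[|x_i|\,|\mathbf 1_{x_i>0}-g_{i,\tau}|\big]=\mathbb E[x_i\mathbf 1_{x_i>0}]-|\hat g_{i,\tau}(\zeta)|\le\rho-|\hat g_{i,\tau}(\zeta)| .$$

Put $t=-\tau$, so that $s_i(a)<t$ exactly when $g_{i,\tau}(a)>1/e$. Every disagreement then has $|\mathbf 1_{x_i>0}-g_{i,\tau}|\ge1/e$.

Modulo $\pi$, the $p$ angles are equally spaced. So for $0<\xi\le1$, at most a fraction $\xi+1/p$ of the tokens have $|x_i|\le\xi$. By (20), the fraction of disagreeing pairs is at most

$$\xi+\frac1p+\frac{e\rho J}{k\xi}.$$

Take $\xi=\sqrt{J/k}$. ∎

### F.3 Proof of Lemma 3.3

**Part 1.** Fix a total cost $N_0>0$. Take $\lfloor m/m_0\rfloor$ copies of the network in Lemma D.1, set the other heads to zero, and choose $r$ so that $N=N_0$. As $m\to\infty$ we have $r\to0$, so $h\to\gamma^*N_0$. The case $N_0=1$ proves the claim about the maximizers.

For the minimizers, let $l(x)=\log(1+(p-1)e^{-x})$ and $\Phi(z)=l(\gamma^*z)+\lambda z$. By the condition on $\lambda$, the strictly convex function $\Phi$ has a unique minimizer $N_0>0$.

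The loss $L$ is a strictly convex function of the vector of gaps. It is invariant under permuting the inputs and permuting the wrong labels of each input. So $L\ge l(\bar\Delta)$, where $\bar\Delta$ is the average gap, with equality only if all gaps are equal. Comparing a minimizer with the network above gives

$$\Phi(N)\le l(\bar\Delta)+\lambda N\le L+\lambda N\le\Phi(N_0)+o(1).$$

Hence $N\to N_0$, $\bar\Delta\to\gamma^*N_0$ and $L-l(\bar\Delta)\to0$. The gaps are bounded below because $L$ is bounded, and then bounded above because $\bar\Delta$ is. At any limit point they are all equal. So $h/N\to\gamma^*$.

**Part 2.** Fix $0<\eta<1$ and a head of efficiency at least $1-\eta$. Let $t=\log(1/\lambda)$. In the orbit network of this head, keep the scores fixed and scale the values and outputs equally, so that every gap is $t$. Its objective is at most

$$\lambda\Big(\frac t{(1-\eta)\gamma^*}+O(1)\Big),$$

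where the $O(1)$ term does not depend on $\lambda$.

A minimizer therefore has $N\le t/((1-\eta)\gamma^*)+O(1)$ and $L=O(\lambda t)$. Since $L\ge p^{-k}\log(1+e^{-h})$, it also has $h\ge t-O(\log t)$. So $\liminf h/N\ge(1-\eta)\gamma^*$, and $\eta$ was arbitrary. ∎

The same proof covers heads with several value coordinates, with each coordinate counted as a head that shares the scores. The comparison network needs only one coordinate in each head.
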